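# Why can a quantum network trust a margin that it learns from its own tests?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum network chooses which entangled pairs to deliver by consulting a model of their fidelity, and the model may be too hopeful. Rajpal and Mattarock showed that random tests can be turned into a safety margin that, after an alarm, protects a user from bad pairs except with a stated probability. I give a simpler proof, for the same rule and with the same bound. The original proof follows a statistic that is a supermartingale only while the model error has its declared form and the link estimates are right. Here the only statistical fact used about the tests is that a gambler offered fair odds rarely gets rich. The model then cancels in one line of algebra, on each run separately. Because the model error never enters a probability calculation, the proof also covers errors that start at an arbitrary time or fade in an arbitrary way. Short proofs of the accompanying model-free results are included.

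## I. Introduction

Testing an entangled pair uses it up, so the pairs that users keep are exactly the ones nobody has checked. Rajpal and Mattarock [1] asked what can still be promised about them. Without a model, hidden random tests certify the average fidelity of the kept pairs but cannot vouch for each one (their Propositions 1 and 2). With a model that is not optimistic, a cautious delivery rule, the *guard*, protects each user (their Theorem 1).

Their Theorem 2, which they single out as their new technical step, joins these two layers. The tests estimate how optimistic the model is, and the guard subtracts that estimate as a margin. This is the main theorem treated here. The difficulty is feedback. The margin is computed from tests and from link estimates that may themselves be wrong, and it then decides which pairs are tested next.

I show that this feedback need not be analysed (Box 1). The complete proof is in Sec. V D and uses no result of Ref. [1]. The other three statements are proved as well, and all four keep their original numbers.

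> **Box 1 | The proof without formulas.**
>
> **A fair gambler.** Imagine someone who is told the true failure probability of each test and bets on a pass at fair odds. However the pairs are made or chosen, this gambler is unlikely ever to get rich.
>
> **The network's gambler.** The network also bets on passes, at odds set by its model and a proposed margin. It discards the margin as needlessly large once these bets have won enough.
>
> **The comparison.** If the link estimates are right and the proposed margin is at most the true model error, the network does no better than the fair gambler on any test. So it can discard a margin it needs only if the fair gambler gets rich.

## II. Results

### A. One planted pair defeats a per-pair certificate

Let a network spoil only its first pair. If that pair is kept, the test record carries no trace of it. With one pair in ten tested, a rule that approves a perfect network 95% of the time therefore gives a false all-clear with probability at least 85% (Proposition 1). The corresponding figure in Ref. [1] is 48%. The average fidelity can still be certified (Proposition 2).

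### B. The model cancels out of the margin rule

The margin rule compares a proposed model error with a score computed from each test. The true error and the score both contain the model's prediction, so the prediction drops out of their difference. What remains is at most a multiple of the test's true failure probability minus its outcome [Eq. (5)]. That is the payoff of a fair bet, and Theorem 2 follows.

### C. The model error need not stay constant

The comparison is made after the run has been fixed. It needs only that the model error, per unit of its declared shape, is no larger on the delivered pair than on the earlier tests (Corollary 1).

## III. Discussion

*What became simpler.* The only earlier proof of Theorem 2 that I know is that of Ref. [1]. Table I lists what is no longer needed. In exchange there is one check, that a cap on the stakes is inactive. Even this is unnecessary for bets $\nu_j\le 2/3$, which include the grid used in Ref. [1]. The original proof is not long, and the main saving is that no assumption about the model takes part in a martingale argument.

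**Table I.** The two proofs of Theorem 2.

| In Ref. [1] | Here |
|---|---|
| Conditional mean of the score, bounded while the upper link estimates hold | The score is never averaged |
| A process switched off when those estimates fail, shown to be a supermartingale at the true offset | Bets that are fair by definition |
| Ville's inequality restarted at each alarm | One application, from time zero |
| Inversion by monotonicity in the offset | All smaller offsets are handled at once |
| A second switched process for a late onset | The same proof |

*Limitations.* Ville's inequality, the Pauli identity and a union bound over links remain. For Theorem 1 and Proposition 2 the arguments are standard and little is saved. As in Ref. [1], readout errors must be symmetric, and the post-alarm bound says nothing about earlier deliveries or about an offset that grows. I do not revisit the false-alarm rate of the model check, which Theorem 2 does not use, or the experiments.

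*Outlook.* The probabilistic step does not depend on the kind of test. Other target states or readout models would need only a replacement for Lemma 2 and a matching score.

## IV. Related work

*Anytime-valid statistics.* Lemma 1 is Ville's inequality [2]. The link estimates use Robbins's mixtures [3], and the margin is a betting confidence sequence [4]. Bounding an observable score by a martingale that depends on the unknown true law is the standard view of e-processes [5,6]. Centring bets at changing conditional means appears in Refs. [7,8]. Paying separately for a confidence set on a nuisance parameter goes back at least to Berger and Boos [9].

*Certification and verification.* The Pauli identity is standard [10,11]. Sequential spot-checking without independence is treated in Refs. [12,13]. My proof of Proposition 2 is an instance of the estimation-factor argument of Zhang, Seshadri and Knill [12], who observed that the same factors bound both conditional means and unobserved outcomes. Planting one bad copy is a familiar attack on cut-and-choose verification, whose general limits are studied in Ref. [14].

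*What is new.* The rule, its score and its guarantee belong to Rajpal and Mattarock. The contribution here is the run-by-run comparison of their score with a model-free martingale, and Corollary 1, which comes with it.

## V. Methods

### A. Setting and notation

Each link $e\in\mathcal E$ has a level $\lambda_e\in[0,1]$. Pair $i$ has features $w_i$, namely its path and waiting times. The model predicts a fidelity $F_{\rm M}(\lambda;w_i)$ to $\Phi^+$, which depends only on the levels along that path. The true fidelity is $F_i$, and the *offset* is

$$\Delta_i=F_{\rm M}(\lambda;w_i)-F_i .$$

A pair is *bad* if $F_i<\tau$, where $\tau>0$. The *past* contains all classical records so far, including the network's private ones, and $F_i$ refers to the pair's state given the past.

In a *Pauli test*, both qubits are measured along an axis $b$ drawn uniformly from $\{X,Y,Z\}$. The test errs if the parity differs from that of $\Phi^+$. Two classical facts will be used.

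**Lemma 1 (Ville).** *Let $m$ be a finite measure on an index set $G$. For $g\in G$, let $f_i(g)\ge0$ be jointly measurable factors, known after step $i$, with conditional mean at most $1$ given the past before that step. Then*

$$\mathbb P\Big(\exists t:\ \int\prod_{i\le t}f_i(g)\,m(dg)\ge1\Big)\le m(G).$$

*Proof.* The integral is a nonnegative supermartingale starting at $m(G)$. Freeze it when it first reaches $1$. At any finite horizon its mean is at most $m(G)$, and its value is at least $1$ if the crossing has happened. Let the horizon grow. ∎

**Lemma 2 (Pauli tests).** *On a state of fidelity $F$, an ideal Pauli test errs with probability $\frac23(1-F)$. Suppose that its error probability $e_b$ along each axis is at most $\frac12$, as holds when $F\ge\frac12$. If readout flips the parity with probability $s_b$, independently of the outcome, then the recorded error probability $P$ satisfies $1-F\le\frac32P$.*

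*Proof.* The three parities are diagonal in the Bell basis. The state $\Phi^+$ passes all three, while $\Phi^-,\Psi^+,\Psi^-$ fail exactly the axes $\{X,Y\},\{Y,Z\},\{X,Z\}$. Hence $\sum_be_b=2(1-F)$ and $e_b\le1-F$. A flip adds $s_b(1-2e_b)\ge0$ to $e_b$. ∎

### B. What tests alone can certify

These two statements are proved in Appendix A. The proof of Theorem 2 does not need them.

**Proposition 1 (No per-pair certificate).** *Test each of $N$ pairs independently with probability $p<1$, by measurements that may depend on the earlier record. Call the network that always sends $\Phi^+$ ideal.*

*(i) Let a network secretly replace each pair by $\Psi^-$, independently with probability $c/N$. Let $\kappa_T$ bound the total-variation distance between the outcomes of any allowed test on $\Phi^+$ and on $\Psi^-$. Then the test record is within distance $\kappa_Tpc$ of the ideal one, and a bad pair is kept with probability $1-(1-(1-p)c/N)^N$.*

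*(ii) Let a rule that sees only the record approve the ideal network with probability at least $1-\alpha$. If only the first pair is replaced, then with probability at least $1-\alpha-p$ the rule approves although a bad pair is kept.*

Part (i) is the statement of Ref. [1]. Part (ii) rules out certification at level $\alpha=0.05$ for all $p<0.9$, whereas part (i) reaches about $0.46$ for Pauli tests and $0.37$ in general.

For the certificate, each delivered pair receives an ideal Pauli test with probability $p\in(0,1)$. The coin and the axis are fresh and hidden from the network, every test is recorded, and the network cannot reach a kept pair. For $0<\nu<\ln\frac{1-p/3}{1-p}$, define $h(\nu)>0$ by

$$(1-p)(e^\nu-1)=\tfrac23p\,(1-e^{-h(\nu)}).\tag{1}$$

Reference [1] writes $h(\nu)$ as $1.5\,\nu k(\nu)$.

**Proposition 2 (Certificate for the average).** *Among the first $t$ pairs, let $\mathrm{Err}_t$ count the test errors. Let $B_t$ be either the sum of $1-F_i$ over the kept pairs, or the number of kept pairs that would fail a projective test for $\Phi^+$. For any network strategy, and finitely many bets $\nu_g$ with weights $\omega_g>0$ summing to $1$,*

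$$\mathbb P\Big(\exists t:\ \sum_g\omega_g\,e^{\nu_gB_t-h(\nu_g)\mathrm{Err}_t}\ge\frac1\alpha\Big)\le\alpha .$$

The sum increases with $B_t$. Solving for equality therefore gives an upper bound on $B_t$ that holds at all times with probability at least $1-\alpha$. Dividing by the number of kept pairs bounds their average infidelity or their failing fraction.

### C. The guard

Let $U_u$ be the fixed set of links over which user $u$ can be routed, and put $a=\alpha/\max_u|U_u|$. Routing may depend on the data in any way. The assumptions are:

- **(A1)** Given the past, each calibration bit of a link $e\in U_u$ equals $1$ with probability $\mu_e=(1+\eta\lambda_e)/2$, where $\eta\in(0,1]$ is known.
- **(A2)** The model is nondecreasing in every level.
- **(A3)** The levels are constant.

From the bits $x_1,x_2,\dots$ of link $e$ and the prior $\pi_0=\mathrm{Beta}(\frac12,\frac12)$, form

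$$\Lambda_t(\mu)=\int\prod_{n\le t}\Big(\frac v\mu\Big)^{x_n}\Big(\frac{1-v}{1-\mu}\Big)^{1-x_n}\pi_0(dv).$$

Let $\ell=\inf\{\mu:\Lambda_t(\mu)<1/a\}$. The lower estimate $\lambda^{\rm lo}_e$ is $(2\ell-1)/\eta$, clipped to $[0,1]$. The guard delivers pair $d$ only if $F_{\rm M}(\lambda^{\rm lo};w_d)$ minus a margin is at least $\tau$.

**Theorem 1 (Guard).** *Under (A1)–(A3), with probability at least $1-\alpha$, no pair delivered to $u$ with a margin of at least its offset is bad.*

*Proof.* At $\mu=\mu_e$ each factor has conditional mean at most $v+(1-v)=1$. By Lemma 1 with $m=a\pi_0$, except with probability $a$ we have $\ell\le\mu_e$, and so $\lambda_e^{\rm lo}\le\lambda_e$, at all times. This holds for all $e\in U_u$ with probability at least $1-\alpha$. On that event, (A2) gives $F_d\ge F_{\rm M}(\lambda^{\rm lo};w_d)-\Delta_d$, which is at least $\tau$ when the margin is at least $\Delta_d$. ∎

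### D. The margin learned from tests

Alarms may be raised by any rule based on the past. The remaining assumptions of Ref. [1] are:

- **(B1)** The network keeps upper estimates $\lambda^{\rm hi}$. With probability at least $1-\alpha_{\rm hi}$, they satisfy $\lambda_e\le\lambda_e^{\rm hi}$ for all links at all times.
- **(B2)** After the first alarm, $\Delta_i=\theta\psi_i$. Here $\theta\in[0,\theta_{\max}]$ is a constant, and the declared shape $\psi_i\ge0$ is known when the pair is made.
- **(B3)** Pairs are selected for testing by any rule based on the past. The axis is then drawn afresh and hidden from the network. Tested pairs meet the conditions on $e_b$ and on readout in Lemma 2.
- **(B4)** The bound $\theta_{\max}$ is known.

**Definition 1 (The margin rule of Ref. [1]).** Fix bets $\nu_1,\dots,\nu_J>0$ and a level $\alpha'\in(0,1)$. The $k$-th alarm ends the current window, opens window $k$ at level $\alpha'_k=6\alpha'/(\pi^2k^2)$, and sets $\bar\theta=\theta_{\max}$.

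For a test $i$ in the window, let $E_i$ be its error indicator and $\lambda^{\rm hi}_i$ the upper estimates just before it. Its score, the largest possible score and its bets are

$$y_i=F_{\rm M}(\lambda^{\rm hi}_i;w_i)-1+\tfrac32E_i,\qquad y_i^{\max}=F_{\rm M}(\lambda^{\rm hi}_i;w_i)+\tfrac12,\qquad \nu_{ij}=\min\Big(\nu_j,\frac{0.9}{y_i^{\max}}\Big).$$

With the product taken over the window's tests so far, put

$$W_t(\vartheta)=\frac1J\sum_{j=1}^J\prod_{i\le t}\big[1+\nu_{ij}(\vartheta\psi_i-y_i)\big].\tag{2}$$

Call $\vartheta$ *excluded* if $W_t(\vartheta)\ge1/\alpha'_k$. After each test, lower $\bar\theta$ to the supremum of the values in $[0,\theta_{\max}]$ that are not excluded, if this is smaller, or to $0$ if $0$ is excluded. The guard uses the margin $\bar\theta\psi_d$ for pair $d$. Pairs stopped only by this margin are tested and count among the window's tests.

**Theorem 2 (Post-alarm guarantee).** *Under (A1)–(A3) and (B1)–(B4),*

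$$\mathbb P(u\text{ receives a bad pair after the first alarm})\le\alpha+\alpha_{\rm hi}+\alpha'.$$

*If (A1) holds on every link and $a=\alpha/|\mathcal E|$, the same bound holds for the event that any user does.*

*Proof. The fair gambler.* Number the tests of all windows consecutively. Let $P_i$ be the probability that $E_i=1$, given the past just before its axis is drawn. If test $i$ lies in window $k$, put

$$f_i(k,j)=1+\sigma_{ij}(P_i-E_i),\qquad \sigma_{ij}=\min\Big(\tfrac32\nu_{ij},\frac1{1-P_i}\Big),\tag{3}$$

with $1/0=\infty$. Otherwise put $f_i(k,j)=1$. These factors are nonnegative and have conditional mean $1$. Apply Lemma 1 with masses $m(k,j)=\alpha'_k/J$, whose total is $\alpha'$. Except with probability $\alpha'$,

$$\frac1J\sum_{j=1}^J\prod_{i\le t}f_i(k,j)<\frac1{\alpha'_k}\qquad\text{for all }k\text{ and }t.\tag{4}$$

*The comparison.* Fix a run on which (4), the event in (B1) and the conclusion of Theorem 1 all hold. Such runs have probability at least $1-\alpha-\alpha_{\rm hi}-\alpha'$. The rest of the proof is deterministic.

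Let pair $d$ be delivered to $u$ in window $k$. For every earlier test $i$ of that window and every $\vartheta\in[0,\theta]$,

$$\vartheta\psi_i-y_i\ \le\ \Delta_i-F_{\rm M}(\lambda;w_i)+1-\tfrac32E_i\ =\ 1-F_i-\tfrac32E_i\ \le\ \tfrac32(P_i-E_i).\tag{5}$$

The first step uses (B2), (A2) and $\lambda\le\lambda_i^{\rm hi}$. The second is the definition of $\Delta_i$, and the third is Lemma 2.

The chain holds for either value of $E_i$. Taking $E_i=1$ and $\vartheta=0$ gives $\frac32(1-P_i)\le y_i^{\max}$. Thus $\frac32\nu_{ij}(1-P_i)\le0.9$, so $\sigma_{ij}=\frac32\nu_{ij}$. Together with $\nu_{ij}y_i\le0.9$, Eq. (5) now gives

$$0<1+\nu_{ij}(\vartheta\psi_i-y_i)\le f_i(k,j).$$

Multiply over $i$ and average over $j$. By (4), no $\vartheta\in[0,\theta]$ has been excluded in this window, so $\bar\theta\ge\theta$. The margin $\bar\theta\psi_d$ is therefore at least $\Delta_d$, and Theorem 1 shows that pair $d$ is not bad.

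For the last statement, take the union bound in Theorem 1 over all of $\mathcal E$. The other two events do not depend on the user. ∎

**Corollary 1 (Offsets that change).** *Drop (B2). Call a delivery $d$ in a window covered if some $\theta\in[0,\theta_{\max}]$ satisfies*

$$\Delta_d\le\theta\psi_d\qquad\text{and}\qquad\Delta_i\ge\theta\psi_i\ \text{ for every earlier test }i\text{ of that window}.$$

*This $\theta$ may depend on $d$ and on the entire run. Then $u$ receives a bad covered pair with probability at most $\alpha+\alpha_{\rm hi}+\alpha'$.*

*Proof.* In the proof of Theorem 2, $\theta$ appears only after the run is fixed, and only through these inequalities. ∎

Three cases follow at once.

1. If the first window opens at time zero and (B2) holds throughout, every delivery is covered. This is the always-on guarantee of Ref. [1].
2. If the offset $\theta\psi_i$ switches on at a random time $t_0$, the bound of Theorem 2 grows by at most the probability of an alarm before $t_0$. The time $t_0$ need not be a stopping time.
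3. If $\Delta_i=\theta_i\psi_i$, with $\theta_i\in[0,\theta_{\max}]$ nonincreasing within each window, every post-alarm delivery is covered. The $\theta_i$ may be random and may jump upwards at alarms.

## Appendix A: Proofs of the model-free statements

*Proof of Proposition 1.* (i) Let $Q_S$ be the law of the record when exactly the pairs in a fixed set $S$ are replaced. Add one position to $S$. Given the earlier record, the entry at that position changes by at most $p\kappa_T$ in total variation. All other entries keep their conditional laws. Hence $Q_S$ is within $p\kappa_T|S|$ of $Q_\emptyset$, and averaging with $\mathbb E|S|=c$ gives the first claim. For the second, each pair is independently replaced and kept with probability $(1-p)c/N$.

(ii) The event that the first pair is kept and the rule approves has the same probability under both networks. Under the ideal one, that probability is at least $1-\alpha-p$. ∎

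*Proof of Proposition 2.* For the counting version, apply the projective test to each pair as soon as it is kept, and add the result to the past. The network has no access to that pair, so the law of the test record is unchanged.

In both versions, a kept pair adds to $B_t$ an amount $\xi_i\in[0,1]$ with conditional mean $1-F_i$. Take the factor $e^{\nu\xi_i}$ for a kept pair and $e^{-h(\nu)E_i}$ for a tested one. By convexity, $e^{\nu\xi}\le1+\xi(e^\nu-1)$ on $[0,1]$. With Lemma 2, the factor's conditional mean is therefore at most

$$1+(1-F_i)\Big[(1-p)(e^\nu-1)-\tfrac23p\,(1-e^{-h(\nu)})\Big],$$

which equals $1$ by (1). Apply Lemma 1 with masses $\alpha\omega_g$. ∎
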